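# Equilibrium Selection in Physarum Dynamics is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Basis Pursuit problem has several solutions, Physarum Dynamics must choose among them. We ask whether a numerical scheme with large time steps can make the same choice, and show that no polynomial-time algorithm can unless P = PSPACE. This holds already for undirected graphs with exactly two shortest paths, which share only their endpoints: it is PSPACE-hard to decide which of them carries almost all of the flux in the limit. On the same graphs, backward Euler with steps of size at least one always favors the same path. We also show that predicting the state at a polynomially bounded time is PSPACE-complete.

## 1. Introduction

The slime mold *Physarum polycephalum* can find the shortest route between two food sources in a maze [11]. A model of this behavior was given in [14]. For a matrix $A\in\mathbb R^{n\times m}$, weights $w>0$, $W=\operatorname{diag}(w)$ and $f\in\operatorname{Im}(A)$, the Physarum Dynamics (PD) reads

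$$g=W^{-1}A^Tu,\qquad v=\mu g,\qquad Av=f,\qquad \partial_t\mu=|v|-\mu,\qquad \mu(0)=\hat\mu>0,\tag{1}$$

where products and absolute values act on each component. Its trajectories approach the set of vectors $|v^*|$, with $v^*$ a solution of the Basis Pursuit (BP) problem

$$\min\Big\{\sum_e w_e|v_e| \;:\; Av=f\Big\}.\tag{2}$$

This was proved in [3] for shortest paths and in [2] for general matrices. Iteration bounds for approximating a shortest path by forward Euler are given in [1].

Facca, Cardin and Putti [4] construct a Lyapunov functional for (1). They integrate the equation by backward Euler, doubling the step whenever possible, so that time $T$ can be reached in about $\log T$ steps. Their Proposition 2 treats the minimizer of (2) as unique. In general it is not, as two paths of equal length show. This raises a question that we have not seen asked. *Does the accelerated scheme arrive at the equilibrium chosen by the differential equation? If not, can any fast scheme do so?*

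What is known about selection suggests a positive answer. For the directed variant, in which $|v|$ is replaced by $v$, the limit on a graph is an optimal flow of maximal support [7]. Directed trajectories with a feasible start are paths of minimizers of entropy-regularized linear programs [13], so their limits are described by a convex problem.

We show that the answer for (1) is negative. Our first result is that the limit of PD can encode the truth value of any quantified Boolean formula (QBF), which is a PSPACE-complete problem [12]. We then determine what backward Euler does on these instances, and prove a matching upper bound for finite times.

Comparable hardness results are known for the solutions selected by homotopy methods [6] and by the simplex method [5]. The closest earlier work is that of Kawamura [8], who constructs a Lipschitz ODE with a PSPACE-complete solution. We borrow his idea of evaluating a formula by a cascade of counters without feedback, repeating each computation in order to erase it. In [8] the right-hand side can be any polynomial-time computable Lipschitz function. Here the equation is fixed and the network is passive, so every gate attenuates its input. The new ingredients are gates made of edges, a memory based on flux reversals, and an amplifier that lets an exponentially small signal decide the route of the whole flux.

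Section 2 states the main result and rewrites PD as a circuit. Section 3 evaluates formulas with such circuits. Section 4 builds the amplifier and completes the proof. Section 5 deals with time discretization.

## 2. From Physarum Dynamics to voltage-driven circuits

Let $A$ be the incidence matrix of a connected graph with edge lengths $w_e$, and let $f$ send one unit of flux from a vertex $s$ to a vertex $\bar s$. Rational data are written in binary.

**Proposition 1.** *Given a QBF $\Phi$ and an integer $k\ge1$, one can construct, in time polynomial in $|\Phi|+k$, a graph with rational $w$ and $\hat\mu$ that has the following properties.*

1. *There are exactly two shortest paths from $s$ to $\bar s$: a single edge $Q$ and a path $P$ with nine edges. Every other path is at least four times as long.*
2. *For some $\alpha\in(0,1)$, the solution of (1) converges to $\mu^*=\alpha\mathbf 1_P+(1-\alpha)\mathbf 1_Q$, and*
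$$\|\mu(t)-\mu^*\|_\infty\le 2\hat\mu_Q^{-1/4}e^{-3t/4}\qquad(t\ge1).$$
3. *If $\Phi$ is true then $\alpha\ge1-2^{-k}$. If $\Phi$ is false then $\alpha\le2^{-k}$.*

**Remark 1.** It is therefore PSPACE-hard to approximate $\mu^*$ with relative error $1/3$, in the maximum norm or in the weighted $l_1$ norm. By items 1 and 2, the cause is neither a small optimality gap nor slow convergence. Replacing $A$ by $AW^{-1}$ and $\hat\mu$ by $W\hat\mu$ gives the same conclusion in $l_1$ for BP with unit weights.

We prove the proposition in rescaled variables. Put

$$\phi=\frac{2u-u_s-u_{\bar s}}{u_s-u_{\bar s}},\qquad \theta=\frac12\int_0^t(u_s-u_{\bar s})\,dt,\qquad \rho_e=e^t\mu_e,\qquad c_e=\frac{\rho_e}{w_e}.$$

We call $\rho_e$ the conductivity and $c_e$ the conductance of $e=(x,y)$. Its slope is $p_e=(\phi_x-\phi_y)/w_e$ and its current is $\rho_ep_e$. Then $\phi_s=1$, $\phi_{\bar s}=-1$, and Kirchhoff's law holds at every other vertex. With a prime denoting $d/d\theta$,

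$$\rho_e'=|\rho_ep_e|.\tag{3}$$

The maximum principle gives $|\phi|\le1$, and hence

$$\hat\mu_e\le\rho_e\le\hat\mu_e\,e^{2\theta/w_e}.\tag{4}$$

All fluxes at $s$ are outgoing and their sum is one. Thus

$$e^t-1=\sum_{e\ni s}(\rho_e-\hat\mu_e),\tag{5}$$

and by (4) the new time $\theta$ ranges over $[0,\infty)$.

Our graphs have a mirror symmetry $x\mapsto\bar x$ that preserves $w$ and $\hat\mu$. **Whenever we add a vertex or an edge, we also add its mirror image.** Uniqueness of solutions gives $\phi_{\bar x}=-\phi_x$. One vertex, the *ground*, is its own image and has potential zero.

An edge is *long* if its length is $1/\delta$, where $\delta$ is a small parameter fixed below. By (4), its conductance is constant on $0\le\theta\le2$ up to a factor $1+O(\delta)$. All implied constants are absolute.

To compare two states we write $q=\sqrt\rho$ and $\|x\|^2=\sum_ew_ex_e^2$. Expanding both sides verifies the identity

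$$\|qp-\tilde q\tilde p\|^2=\sum_ew_e(p_e-\tilde p_e)(\rho_ep_e-\tilde\rho_e\tilde p_e)+\sum_ew_e(q_e-\tilde q_e)^2p_e\tilde p_e.\tag{6}$$

## 3. From quantified formulas to circuits

By (3), the leading nonlinear term in the current of an edge is given by the operator

$$(\Gamma z)(\theta)=z(\theta)\int_0^\theta|z|.$$

A *program* is a sequence $z_0\equiv1,z_1,\dots,z_N$ of continuous functions on $[0,2]$ in which each $z_j$ with $j\ge1$ has one of the forms

$$z_j=\beta_1z_{i_1}+\beta_2z_{i_2}\quad(i_1,i_2<j),\qquad\qquad z_j=\Gamma z_i\quad(1\le i<j).$$

It has *bound* $B\ge2$ if all its coefficients and functions are at most $B$ in modulus.

A function has a *pulse* on an interval if it rises strictly from 0 to 1 there and then falls strictly to 0. A *pulse train* is a $C^1$ function that vanishes outside finitely many pulses. We write $[\Phi]\in\{0,1\}$ for the truth value of $\Phi$.

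**Lemma 1.** *For every QBF $\Phi$ there is a program, with $N$ and $\log B$ polynomial in $|\Phi|$, such that*
$$\|z_N-[\Phi]\pi'\|_\infty\le1/16,$$
*where $\pi$ is a train with a single pulse, contained in $[0,1]$. The program can be written down, with coefficients accurate to $\epsilon$, in time polynomial in $|\Phi|+\log(1/\epsilon)$.*

*Proof.* We first build $[\Phi]\pi$ from rational constants and the function $\theta$. The allowed operations are linear combinations, products, $x\mapsto x|x|$, and

$$(Mx)(\theta)=\int_0^\theta\Gamma(x').$$

*Step 1: tools.* Any fixed $C^1$ piecewise polynomial with rational data costs $O(1)$ operations. Indeed, it is a polynomial plus polynomial multiples of $(x-x_*)|x-x_*|$, where $x_*$ runs over the knots. Let $S(x)$ equal $0$ for $x\le0$, $3x^2-2x^3$ on $[0,1]$, and $1$ for $x\ge1$. Then $\Pi(x)=S(2x)-S(2x-1)$ has a single pulse, on $[0,1]$.

Integration by parts gives $Mx=x\int_0^\theta|x'|-\int_0^\theta x|x'|$, and each pulse contributes exactly 1 to the last integral. So if $x$ is a pulse train, **$-Mx$ equals the number of completed pulses whenever $x=0$.**

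Write $\Phi=\mathsf Q_\nu\xi_\nu\cdots\mathsf Q_1\xi_1\,\varphi(\xi)$. The function $h(x)=x(S(x)-S(-x))$ equals $|x|$ at the integers. Apply $x\mapsto h(x-2^i)$ successively for $i=2\nu-1,\dots,1$, and then apply $x\mapsto x(2-x)$. The resulting function, which we call par, returns the parity of every integer in $[0,4^\nu]$.

*Step 2: evaluation.* Set $\tau_\nu=\Pi(\theta)$ and define

$$\tau_{j-1}=\Pi(4\tau_j)+\Pi(4\tau_j-2),\qquad \xi_j=S(4\tau_j-1),\qquad \pi_j=S(4\tau_j-3).$$

All $\tau_j$ and $\pi_j$ are pulse trains. For $j\ge1$, each pulse of $\tau_j$ contains four pulses of $\tau_{j-1}$, during which $\xi_j$ equals $0,1,1,0$ in turn. Between the second and the third lies one pulse of $\pi_j$. In particular, $\xi_{j+1},\dots,\xi_\nu$ are constant and Boolean during each pulse of $\tau_j$.

Represent negation by $1-x$ and conjunction by the product. Regard $\forall$ as a binary AND and $\exists$ as a binary OR. Put $\omega_0=\pi_0\varphi(\xi)$ and

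$$\omega_j=\pi_j\,\mathsf Q_j\Big(\operatorname{par}\big(-M[(1-\xi_j)\omega_{j-1}]\big),\ \operatorname{par}\big(-M[\xi_j\omega_{j-1}]\big)\Big).$$

We claim that $\omega_j=F_j\pi_j$ during each pulse of $\tau_j$, where $F_j$ is the truth value of $\mathsf Q_j\xi_j\cdots\mathsf Q_1\xi_1\varphi$ at the current $\xi_{j+1},\dots,\xi_\nu$.

This is clear for $j=0$. Assume it for $j-1$, and consider the train $(1-\xi_j)\omega_{j-1}$ during one pulse of $\tau_j$. If $F_{j-1}$ is false at $\xi_j=0$, it has no pulse. Otherwise it has two, one before and one after the pulse of $\pi_j$. Earlier pulses of $\tau_j$ have therefore contributed an even count. During the pulse of $\pi_j$, the first parity thus equals $F_{j-1}$ at $\xi_j=0$. Likewise the second equals $F_{j-1}$ at $\xi_j=1$. This proves the claim, and $\omega_\nu=[\Phi]\pi$ with $\pi=\pi_\nu$.

Every intermediate function has $C^1$ norm at most $2^{\operatorname{poly}(|\Phi|)}$. Indeed, $\tau_j,\xi_j,\pi_j$ and the subformulas of $\varphi$ take values in $[0,1]$, and the bound on their derivatives grows by a constant factor at each step. The claim bounds $\omega_j$ by $\pi_j$ in $C^1$, so the bounds do not compound from one level to the next. Within a level, par applies the globally Lipschitz function $h$ only $O(\nu)$ times.

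*Step 3: removal of $x|x|$.* We use the Newton–Schulz iteration $\chi_0(y)=y$, $\chi_{i+1}=\chi_i(3-\chi_i^2)/2$. Each $\chi_i$ is odd. On $[0,1]$ it is increasing and concave, with values in $[0,1]$ and derivative at most $(3/2)^i$. For $0<y\le1$,

$$\frac{1-\chi_{i+1}}{\chi_{i+1}}=\frac{1-\chi_i}{\chi_i}\cdot\frac{2-\chi_i-\chi_i^2}{3-\chi_i^2}\le\frac23\cdot\frac{1-\chi_i}{\chi_i}.$$

Hence $y(1-\chi_i(y))\le(2/3)^i$. By concavity, $y^2\chi_i'(y)\le2y(1-\chi_i(y/2))\le4(2/3)^i$. So $y^2\chi_i(y)$ is within $6(2/3)^i$ of $y|y|$ in $C^1[-1,1]$.

On a ball of radius $B_0\ge1$ in $C^1[0,2]$, rescaling therefore approximates $x\mapsto x|x|$ within $\eta$ by $O(\log(B_0/\eta))$ products and linear combinations. Take a ball that contains all functions of Step 2 with margin one. On it each operation is Lipschitz with constant $2^{\operatorname{poly}(|\Phi|)}$, and there are polynomially many operations. A choice $\eta=2^{-\operatorname{poly}(|\Phi|)}$ thus changes every function of Step 2 by at most $1/16$ in $C^1$. All $C^1$ norms, including those of the new intermediate functions, remain below an integer $B_1=2^{\operatorname{poly}(|\Phi|)}$.

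*Step 4: differentiation.* Express products through squares, and pass to the derivatives of all the functions. We have $(Mx)'=\Gamma(x')$. Since $|x'|\le B_1$, we also have

$$(x^2)'=2x(0)\,x'+\Gamma(B_1+x')+\Gamma(B_1-x')-2\Gamma(B_1).$$

This yields the program. The coefficients $x(0)$ are found by evaluating the construction at $\theta=0$ in fixed-point arithmetic. By the same Lipschitz bounds, polynomially many digits suffice. ∎

We now fix the parameters. Let $\epsilon$ be a negative power of two with $\epsilon\le(CB)^{-N-4}$, for a large absolute constant $C$. Define $a$, $r$ and $\delta$ by

$$a=\epsilon^N=2^{1-r},\qquad \delta=2^{-r^5}.$$

After decreasing $\epsilon$ we may assume that $r>k$ and that $r$ exceeds a large absolute constant. We have $r\ge N$, and $r$ is polynomial in $|\Phi|+k$.

Set $x_0=s$. For $j=1,\dots,N$, add a vertex $x_j$ with *input edges* of total initial conductance $\delta^{j+1}$, as follows.

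* **If $z_j=\beta_1z_{i_1}+\beta_2z_{i_2}$,** round the coefficients to accuracy $\epsilon$. For $l=1,2$, join $x_j$ by a long edge to $x_{i_l}$ if $\beta_l>0$, and to $\bar x_{i_l}$ if $\beta_l<0$. Give this edge the fraction $|\beta_l|\epsilon^{j-i_l}$ of the total. Give the remainder to a long edge to the ground. Parallel long edges are merged.
* **If $z_j=\Gamma z_i$,** join $x_j$ to $\bar x_i$ by a long edge and to $x_i$ by an edge of length $\epsilon^{2i-j}/2$. Each receives half of the total.

Finally, add a vertex $o_0$. Join it to the ground by a long edge of initial conductance $\gamma_0=\delta^{N+2}$. Join it to $x_N$ by a *threshold edge* of length $a/(2r^5)$ and initial conductance $\delta^2\gamma_0$.

**Lemma 2.** *Suppose that the rest of the graph is attached only at $s$, $\bar s$ and the ground, and by four long edges of initial conductance $\delta\gamma_0$ at each of $o_0$ and $\bar o_0$. If $\Phi$ is true, then $\int_0^1|\phi_{o_0}|\ge2^{-r}$. If $\Phi$ is false, then $\phi_{o_0}=O(\delta)$ on $[0,2]$.*

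*Proof.* Put $\zeta_j=\epsilon^{-j}\phi_{x_j}$. Work on the largest interval $[0,\theta_*]\subseteq[0,2]$ on which no input edge exceeds twice its initial conductance.

Kirchhoff's law at $o_0$ bounds the current in the threshold edge by $O(\gamma_0)$. So the edges at $x_j$ other than its input edges carry a total current $O(N\delta^{j+2})$. Hence $\phi_{x_j}$ is the conductance-weighted mean of its inputs, up to $O(N\delta)$. Note that $N\delta\epsilon^{-N}\le\epsilon$.

For a linear step this gives $\zeta_j=\beta_1\zeta_{i_1}+\beta_2\zeta_{i_2}+O(\epsilon B)$, provided the inputs are bounded by $2B$. For a $\Gamma$ step it gives, with $\kappa=\epsilon^{j-i}$,

$$\zeta_j=\kappa^{-1}\zeta_i\tanh\Big(\kappa\int_0^\theta|\zeta_i-\kappa\zeta_j|\Big)+O(\epsilon).$$

Suppose $|\zeta_i|\le2B$. This formula shows first that $\kappa\zeta_j=O(B)$, then that $\zeta_j=O(B^2)$, and finally that $\zeta_j=\Gamma\zeta_i+O(\epsilon B^4)$.

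Both kinds of step are $O(B)$-Lipschitz in the maximum norm on the ball of radius $2B$. By induction and the choice of $\epsilon$,

$$|\zeta_j-z_j|\le1/16\qquad(j\le N).\tag{7}$$

Every input conductance has then grown by a factor of only $1+O(\epsilon B)$. Thus $\theta_*=2$, and $|\phi_{x_N}-a[\Phi]\pi'|\le a/8$ on $[0,2]$.

Let $c$ be the conductance of the threshold edge. Then

$$\phi_{o_0}=\frac{c}{c+\gamma_0}\phi_{x_N}+O(\delta),\qquad \log\frac c{\gamma_0}=2r^5\Big(\frac1a\int_0^\theta|\phi_{x_N}-\phi_{o_0}|-\log2\Big).$$

If $\Phi$ is false, the integral is at most $a/4+O(\delta)<\frac a2\log2$. Hence $c\le\delta\gamma_0$ and $\phi_{o_0}=O(\delta)$.

If $\Phi$ is true, then $\int_0^1|\phi_{x_N}|\ge15a/8$. As long as $c\le\gamma_0$, the integral above is at most $a\log2$. Afterwards $|\phi_{o_0}|\ge\frac12|\phi_{x_N}|-O(\delta)$. Therefore

$$\int_0^1|\phi_{o_0}|\ge\frac a2\Big(\frac{15}8-\log2\Big)-O(\delta)\ge\frac a2=2^{-r}.\qquad∎$$

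**Remark 2.** The train $\tau_0$ has $4^\nu$ pulses, and on each of them $\tau_0'$ takes values above $1$ and below $-1$. By Step 3 and (7), the edge from the corresponding vertex to the ground reverses its flux at least $4^\nu$ times. The signs that enter the Newton Jacobian of [4] can thus change $2^{m^{\Omega(1)}}$ times along one exact trajectory.

## 4. From circuits to shortest paths

It remains to amplify a signal of size $2^{-r}$. We record it on several edges at once, by driving consecutive vertices of a path in opposite directions. Later a strong current passes through these edges in series, and the records add up.

Let $J$ be the largest integer with $2^{J-1-r}\le1/(200r)$, so that $1\le J\le r$. Stage $j\in\{1,\dots,J\}$ has parameters

$$b=2^{j-1-r},\qquad \vartheta=1+\frac{j-1}r,\qquad \gamma=\delta^{N+2j+1},\qquad L=\begin{cases}r^{-3}&j<J,\\ r^{-3}/12&j=J,\end{cases}\qquad \ell=4bL.$$

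Let $\lambda$ be a power of two within a factor 2 of $\gamma\exp\big(-(\vartheta+\frac1{2r})/L\big)$.

A *line* is a path $s,y_1,\dots,y_4,\bar y_4,\dots,\bar y_1,\bar s$ with new inner vertices. Its edge lengths are $L,\ell,\ell,\ell,2\ell,\ell,\ell,\ell,L$, and all its initial conductivities equal $\lambda$. Stage $j$ consists of three parts.

* An *active line*. Its vertices $y_1,y_3$ are joined to $o_{j-1}$, and $y_2,y_4$ to $\bar o_{j-1}$, by long edges of initial conductance $\gamma$.
* A *reference line*. Its vertices $\tilde y_1,\dots,\tilde y_4$ are joined to the ground by long edges of initial conductance $\gamma$.
* An output vertex $o_j$, joined to $\tilde y_1$ and to $\bar y_1$ by long edges of initial conductance $\delta\gamma$.

Stage $J$ has only its active line. This line is the path $P$, and we denote its length by $d$. We complete the graph with the edge $Q=s\bar s$, of length $d$ and initial conductivity $2^{k+1}\lambda$, where $\lambda$ is taken from stage $J$.

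Fix a stage and write $\phi_{\rm in}=\phi_{o_{j-1}}$. By symmetry it suffices to study the first half of a line. It has five edges, of lengths $L,\ell,\ell,\ell,\ell$, and ends at the midpoint of the middle edge, where the potential is zero. Summing over these edges, define

$$Z(\theta)=\int_0^\theta\Big(\sum_ew_e|p_e|-1\Big),\qquad\text{so that}\qquad\sum_ew_e\log\frac{\rho_e}\lambda=\theta+Z(\theta).\tag{8}$$

The function $Z$ is nondecreasing, and it grows only while some current runs backwards. Weighted sums of logarithms like this one are a standard tool for PD [10, 3].

**Lemma 3.** *The following hold at each stage.*

(a) *On $[0,2]$ we have $Z'\le8|\phi_{\rm in}|+O(\delta)$ for the active line and $Z'=O(\delta)$ for the reference line.*

(b) *For either line and for $\theta\ge\vartheta+1/r$, the function $Z$ is constant and*
$$(1+16b)\int_0^\theta(1-\phi_{y_1})=\theta+Z+O(e^{-r^2/9}).$$

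(c) *If $\int_0^\vartheta|\phi_{\rm in}|\ge b$, then $Z(\vartheta)\ge5b$ for the active line.*

*Proof.* (a) Freeze the conductances. The long edges at $y_i$ act as a single edge, whose far end is held at the weighted mean of the potentials at their far ends. This mean is at most $|\phi_{\rm in}|+O(\delta)$ in modulus for the active line, and $O(\delta)$ for the reference line.

If the four means were zero, all potentials on the half-line would be nonnegative. Kirchhoff's law, applied from the midpoint backwards, would then show that all currents run forwards, and $Z'$ would vanish. By the maximum principle, restoring the means changes each $\phi_{y_i}$ by at most their largest modulus. Each of the four vertices lies on two edges, which proves (a).

(b) By (4) and Kirchhoff's law, the five currents differ by $O(\gamma e^\theta)$ for all $\theta\ge0$. Integrating (3) gives

$$\rho_e-\rho_{e'}=O(\gamma e^\theta).\tag{9}$$

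The half-line has length $L(1+16b)$. So (8) gives $\max_e\rho_e\ge\lambda\exp(\theta(1-16b)/L)$. For $\theta\ge\vartheta+1/r$ we have

$$\theta(1-16b)-\vartheta-\frac1{2r}\ge\frac\theta{8r},$$

because $b\le1/(200r)$ and $\vartheta+1/r\le2$. Thus $\max_e\rho_e\ge\frac\gamma2e^{\theta r^2/8}$, and by (9) all ratios $\rho_e/\rho_{e'}$ equal $1+O(e^{-r^2/9})$. On the first edge, $L\log(\rho_e/\lambda)=\int_0^\theta(1-\phi_{y_1})$. The stated formula now follows from (8).

If some current were nonpositive at such a time, all five would be at most $O(\gamma e^\theta)$. The potential drops could then not add up to 1. Hence $Z'=0$.

(c) Choose $\theta_*\le\vartheta$ with $\int_0^{\theta_*}|\phi_{\rm in}|=b$. As long as $\theta\le\theta_*$ and the five conductances are at most $\gamma e^{-r^2/5}$, which is true initially, Kirchhoff's law gives

$$\phi_{y_i}=(-1)^{i-1}\phi_{\rm in}+O(e^{-r^2/5}).\tag{10}$$

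Since $b\ge2^{-r}$, this implies $\int_0^\theta|\phi_{y_i}|\le2b$. Hence $\log(\rho_e/\lambda)\le(\vartheta+2b)/L$ on all five edges. As $\ell^{-1}\le3r^32^r$, we obtain

$$c_e\le2\gamma\ell^{-1}e^{-r^2/4}<\gamma e^{-r^2/5}.$$

By continuity, (10) holds on all of $[0,\theta_*]$. There $Z'\ge6|\phi_{\rm in}|-O(e^{-r^2/5})$, and (c) follows. ∎

**Lemma 4.** *Let $j<J$.*

(a) *If $\int_0^\vartheta|\phi_{\rm in}|\ge b$, then $\int_0^{\vartheta+1/r}|\phi_{o_j}|\ge2b$.*

(b) *In all cases, $\int_0^2|\phi_{o_j}|\le e^{O(r^3)}\big(\delta+\int_0^2|\phi_{\rm in}|\big)$.*

*Proof.* Tildes refer to the reference line. Put $\psi_i=\phi_{y_i}-\phi_{\tilde y_i}$. Kirchhoff's law at $o_j$ gives $\phi_{o_j}=-\psi_1/2+O(\delta)$ on $[0,2]$.

(a) Subtract the formulas of Lemma 3(b) for the two lines, and use Lemma 3(a) and (c). This gives

$$-\int_0^{\vartheta+1/r}\psi_1\ge\frac{5b}{1+16b}-O(e^{-r^2/9})\ge\frac{9b}2,$$

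which proves (a).

(b) Put $\beta=|\phi_{\rm in}|+\delta$. The current entering $y_i$ through long edges is $-\gamma\phi_{y_i}+O(\gamma\beta)$, and likewise at $\tilde y_i$. Summation by parts along the half-line gives

$$\sum_ew_e(p_e-\tilde p_e)(\rho_ep_e-\tilde\rho_e\tilde p_e)=\sum_i\psi_i\big(-\gamma\psi_i+O(\gamma\beta)\big)\le-\frac\gamma2\psi_1^2+O(\gamma\beta^2).$$

Let $G=\max(\|p\|_\infty,\|\tilde p\|_\infty)$. By (6),

$$\|qp-\tilde q\tilde p\|^2+\frac\gamma2\psi_1^2\le G^2\|q-\tilde q\|^2+O(\gamma\beta^2).$$

Let $X(\theta)$ be the integral over $[0,\theta]$ of the square root of the left side. Since $q'=|qp|/2$ and $q(0)=\tilde q(0)$, we have $\|q-\tilde q\|\le X/2$. Therefore $X'\le GX/2+O(\sqrt\gamma\,\beta)$.

By (4), applied to the first edge, and by (9), every edge of the two lines satisfies $\int_0^2|p_e|=\log(\rho_e(2)/\lambda)=O(r^3)$. So $\int_0^2G=O(r^3)$. Gronwall's inequality and the bound $\int_0^2|\psi_1|\le\sqrt{2/\gamma}\,X(2)$ prove (b). ∎

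*Proof of Proposition 1.* The graph has $m=O(r)$ edges and is constructed in polynomial time. All its initial conductivities are at most $\delta$.

Call an edge a *side edge* if it meets a vertex of $P$ but does not belong to $P\cup Q$. A side edge is either long or an end edge of an earlier line. Its length is therefore at least $r^{-3}\ge4d$. This proves item 1.

Next consider

$$D=\frac1d\sum_{e\in P}w_e\log\mu_e-\log\mu_Q=\frac{2Z}d-(k+1)\log2,\tag{11}$$

where $Z$ belongs to $P$. The second equality follows from (8) and $\rho_Q=\hat\mu_Qe^{2\theta/d}$. By Lemma 3(b), $D$ has a constant value $D_*$ for $\theta\ge2$.

If $\Phi$ is true, Lemma 2 and Lemma 4(a) verify the hypothesis of Lemma 3(c) at every stage. At stage $J$ we have $b>1/(400r)$. So $2Z/d\ge r^2/10$ for $\theta\ge2$, and $D_*\ge k\log2$.

If $\Phi$ is false, Lemma 2, Lemma 4(b) and Lemma 3(a) give $Z(2)\le e^{O(r^4)}2^{-r^5}$. Hence $D_*\le-k\log2$. Item 3 follows, with $\alpha=e^{D_*}/(1+e^{D_*})$.

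It remains to prove item 2. All edges at $s$ have length at least $r^{-3}/12$. By (4) and (5), at $\theta=2$ we have $e^t-1\le m\delta e^{48r^3}<1$. Thus $D=D_*$ for all $t\ge1$.

Let $\sigma$ and $\Sigma$ be the sums of $|v_e|$ and of $\mu_e$ over the side edges, so that $\partial_t\Sigma=\sigma-\Sigma$. The flux $v$ is acyclic, hence a convex combination of paths from $s$ to $\bar s$. Paths other than $P$ and $Q$ use a side edge, so their total weight is at most $\sigma$. Orient $P$ and $Q$ from $s$ to $\bar s$. Together with conservation of flux along $P$, this gives

$$0<v_Q\le1,\qquad|v_e+v_Q-1|\le\sigma\quad(e\in P),\qquad|v_e|\le\sigma\quad(e\notin P\cup Q).\tag{12}$$

In particular $\mu_Q\le1$. On a side edge, (4) gives $\rho_e/\hat\mu_e\le(\rho_Q/\hat\mu_Q)^{1/4}$. Consequently

$$E(t):=\Sigma(t)+e^{-t}\le\hat\mu_Q^{-1/4}e^{-3t/4}.$$

Integrating (1) with the bounds (12), we get $|\mu_e+\mu_Q-1|\le E$ on $P$, and $\mu_e\le E$ outside $P\cup Q$. By (11), $e^D\mu_Q$ is a geometric mean of the $\mu_e$ on $P$. Hence $|(1+e^{D_*})\mu_Q-1|\le E$ for $t\ge1$. It follows that $\|\mu-\mu^*\|_\infty\le2E$. ∎

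**Remark 3.** Without flux reversals, $D$ would be constant and $\alpha$ could be read off from the initial data. This is what happens in the directed dynamics. The hardness comes from the absolute value in (1).

## 5. Time discretization

### 5.1. The choice made by backward Euler

The scheme of [4], with step $h=\Delta t_i$, is

$$\mu^{i+1}=\mu^i+h\,(|v|-\mu^{i+1}),\qquad v=\mu^{i+1}g,\qquad g=W^{-1}A^Tu,\qquad Av=f.\tag{13}$$

**Proposition 2.** *For every $\mu^i>0$ and $h>0$, system (13) determines a unique $\mu^{i+1}>0$. On the graph of Proposition 1, with $\mu^0=\hat\mu$ and any steps $\Delta t_i\ge1$,*
$$\mu_e^i\le2^{-k}\mu_Q^i\qquad\text{for all }i\text{ and all }e\in P,$$
*whatever the truth value of $\Phi$.*

The scheme therefore selects the wrong path whenever $\Phi$ is true.

*Proof.* Eliminating $\mu^{i+1}=(\mu^i+h|v|)/(1+h)$ gives

$$g_e=\frac{(1+h)v_e}{\mu^i_e+h|v_e|}.\tag{14}$$

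So (13) is the optimality system for minimizing

$$\sum_ew_e\int_0^{|v_e|}\frac{(1+h)x}{\mu_e^i+hx}\,dx\qquad\text{subject to }Av=f.$$

This function is strictly convex and coercive, which proves the first claim.

On our graph, (14) gives $0<g_Q<(1+h)/h\le2$. On side edges the maximum principle gives $|g_e|\le g_Q/4$. Hence

$$\mu_e^{i+1}=\frac{\mu_e^i}{1+h-h|g_e|}\le\frac23\mu_e^i,\qquad|v_e|\le\frac12\mu_e^{i+1}.$$

The side fluxes $\sigma_i$ of the successive steps therefore satisfy $\sum_i\sigma_i\le m\delta$.

Let $\kappa_i=\max_{e\in P}\mu^i_e/\mu^i_Q$, and suppose $\kappa_i\le1$. The length-weighted mean of $g_e$ on $P$ equals $g_Q$, and (14) is an increasing function of $v_e/\mu_e^i$. So some edge of $P$ has $v_e>0$, and some edge has $v_e\le\kappa_iv_Q$. Fluxes along $P$ differ by at most $\sigma_i$, so $|v_e|\le\kappa_iv_Q+\sigma_i$ on $P$.

By (12), this implies $v_Q\ge1/4$. Thus $|v_e|\le(\kappa_i+4\sigma_i)v_Q$ on $P$, and $\kappa_{i+1}\le\kappa_i+4\sigma_i$. By induction, $\kappa_i\le2^{-k-1}+4m\delta\le2^{-k}$. ∎

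### 5.2. The cost of following the trajectory

Ko [9] showed that Euler's method solves Lipschitz equations in polynomial space. The Lipschitz constant of (1) can be exponential in the input size, so that result does not apply directly. Identity (6) supplies the missing estimate.

**Proposition 3.** *Given rational $A,w,f,\hat\mu$, and integers $T,k$ in unary, $\mu(T)$ can be computed within $2^{-k}$ in polynomial space. Distinguishing $\mu_e(T)\le1/3$ from $\mu_e(T)\ge2/3$ is PSPACE-complete, even for shortest path problems.*

*Proof.* Hardness follows from items 2 and 3 of Proposition 1, since $\log(1/\hat\mu_Q)$ is polynomially bounded.

For the upper bound we may assume that $A$ has full row rank. We write poly for a polynomial in the input size. By [4, Proposition 2], the functional $\mathcal L=\frac12f^Tu+\frac12w^T\mu$ does not increase along (1). So $e^{-T}\hat\mu_e\le\mu_e\le2\mathcal L(\hat\mu)/w_e$ on $[0,T]$, and

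$$\int_0^T\|g\|_\infty\,dt\le\sum_e\Big(T+\log\frac{\mu_e(T)}{\hat\mu_e}\Big)\le\operatorname{poly}.\tag{15}$$

Now let $q=\sqrt\mu$, which solves $\partial_tq=F(q):=\frac12(|qg|-q)$. By Cramer's rule, $g$ and $F$ are bounded and Lipschitz, with constants $2^{\operatorname{poly}}$, on a tube of radius $2^{-\operatorname{poly}}$ around $q(t)$. Shrinking the tube, we may assume $\|\tilde g\|_\infty\le\|g\|_\infty+1$ for each state $\tilde q$ in it.

Apply (6) with $(\mu,g)$ in place of $(\rho,p)$. The first sum on the right equals $(u-\tilde u)^T(f-f)=0$. Hence

$$\|F(q)-F(\tilde q)\|\le(1+\|g\|_\infty)\|q-\tilde q\|.\tag{16}$$

The forward Euler polygon with step $h$ and rounding errors at most $h^2$ satisfies the equation up to $2^{\operatorname{poly}}h$, as long as it stays in the tube. By (15), (16) and Gronwall's inequality, its error is at most $2^{\operatorname{poly}}h$. A suitable $h=2^{-\operatorname{poly}}$ keeps it in the tube and gives the required accuracy. Only the current iterate and a step counter need to be stored. ∎

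## 6. Conclusions

Finding a solution of BP takes polynomial time, whereas finding the solution chosen by PD is PSPACE-hard, even between two disjoint shortest paths. Implicit schemes with large steps remain useful as $l_1$ solvers. They cannot be relied on to simulate the dynamics, and unless P = PSPACE no polynomial-time rule for the step size repairs this.

Our instances have polynomial bit size, but their lengths and initial conductivities differ by exponential factors. We do not know the complexity of the selection problem on graphs with unit lengths, or on graphs with uniform initial conductivity.
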